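# Conditional expectile-based value-at-risk: Minimax forecasting rates in GARCH models and the role of refitting

Claude

*Autonomous unpublished manuscript*

**Abstract:** Two-step estimators of conditional expectile-based value-at-risk (EVaR) are usually justified by a parametric rate at a fixed model. We ask whether that rate can hold uniformly for out-of-sample forecasts. We consider stationary zero-mean GARCH models of fixed order with a volatility floor, a bounded error density and a bounded $\delta$-th moment of returns, with $n$ training and $n$ evaluation periods. Let $2<\delta<4$ and $\kappa_n=n^{4/\delta-1}$. Among forecasts that run an ARCH-type filter and refit it every $k$ periods, the minimax rate in probability of the average squared error is $n^{-1}\sqrt{\kappa_n\min(k,\kappa_n)}$, up to logarithmic factors. The case $k=1$ covers every forecasting method. The lower bound holds in GARCH(1,1) with a known error distribution. The upper bound is attained by a two-step procedure that knows neither this distribution nor $\delta$. For $\delta\ge4$ the rate is $1/n$ up to logarithms, and a factor $\log\log n$ is unavoidable even with Gaussian errors. The same results hold for expectile-based expected shortfall.

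**Keywords:** Conditional EVaR; Filtered historical simulation; GARCH; Heavy tails; Minimax lower bound.

## 1 Introduction

Expectiles (Newey and Powell, 1987) give risk measures that are both coherent and elicitable (Ziegel, 2016). Their conditional version is commonly estimated by filtered historical simulation: one fits a volatility model and then takes the sample expectile of the standardized residuals.

Ma, Peng and Zhang (2026) study this method with a Gaussian quasi-maximum likelihood estimator (QMLE) in the first step. Assuming a moment of order $\delta>2$, they state a $\sqrt n$ rate at a fixed conditioning value, and extend it to expectile-based expected shortfall (XES). In their application, a GARCH(1,1) model is fitted once and judged by its expectile loss over a test period of comparable length. The natural strengthening of their theory is a uniform guarantee of order $1/n$ for the excess loss over such a period.

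Existing theory makes this look plausible after a change of first step. The Gaussian QMLE itself needs a fourth moment, which Fernandes, Henriques and Mendes (2026) assume for conditional expectiles. For errors with tail index $\delta\in(2,4)$, it converges only at the rate $n^{1-2/\delta}$, up to a slowly varying factor (Hall and Yao, 2003; Mikosch and Straumann, 2006). Robust estimators restore the $\sqrt n$ rate at each fixed, identified model (Peng and Yao, 2003; Berkes and Horváth, 2004; Fan, Qi and Xiu, 2014). In classical forecast evaluation, moreover, the choice between fitting once and refitting recursively affects only constants (West and McCracken, 1998).

Our first contribution is to show that the strengthening is impossible. For $2<\delta<4$, every forecasting method has worst-case average squared error of order at least $n^{-(3/2-2/\delta)}$. If the volatility filter is fitted only once, the bound rises to $n^{-(2-4/\delta)}$. This is the squared error rate of the Gaussian QMLE, but it now applies to every estimator, even when the error distribution is known.

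Our second contribution is a matching upper bound, up to logarithms, for every refitting period and every fixed GARCH order. It assumes a volatility floor and a bounded error density, but no identification condition. Together, the bounds show that the refitting schedule changes the exponent of the minimax rate in a stationary, correctly specified model. The main step is an anti-concentration inequality for linear combinations of squared GARCH returns that needs no fourth moment.

Finally, we give two extensions. With Gaussian errors, the rate $1/n$ is still missed by a factor of at least $\log\log n$. All the bounds also hold for conditional XES.

We know of no earlier minimax analysis of refitting in volatility models. The question has been studied empirically by Ardia and Hoogerheide (2014) and Audrino and Chassot (2024). Deng, Shen and Chan (2026) give minimax bounds for the in-sample variance path in nonparametric GARCH, where smoothness determines the rate. The exponent $1-2/\delta$ also arises in estimating a heavy-tailed mean (Devroye et al., 2016), but there the obstacle is the unknown distribution. Rarely visited states were used for lower bounds in Markov chain prediction by Han, Jana and Wu (2023), where they cost logarithmic factors.

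Section 2 states the main results and Section 3 the extensions. Section 4 concludes. All proofs are in the Appendix.

## 2 Methodology

### 2.1 Conditional EVaR forecasts with periodic refitting

Fix $q\ge1$ and consider the model

$$
Y_t=\sigma_te_t,\qquad \sigma_t^2=\omega+\sum_{i=1}^q\alpha_iY_{t-i}^2+\sum_{i=1}^q\beta_i\sigma_{t-i}^2,\qquad t\in\mathbb Z. \tag{1}
$$

Fix $\tau\in(0,1/2)$. EVaR at levels above $1/2$ is covered by changing the sign of $Y_t$. Let $\Psi_\tau(u)=|\tau-I(u\le0)|u^2$, and let $\mu_\tau$ minimize $y\mapsto E\Psi_\tau(e_t-y)$. The conditional EVaR given the past is $\theta_t=\mu_\tau\sigma_t$.

For $n<t\le2n$, a forecast $\hat\theta_t$ is made from $Y_1,\dots,Y_{t-1}$. Its accuracy is measured by

$$
Q_n=\frac1n\sum_{t=n+1}^{2n}(\hat\theta_t-\theta_t)^2 .
$$

The second derivative of $\Psi_\tau$ lies in $[2\tau,2(1-\tau)]$. Hence the average conditional excess expectile loss lies between $\tau Q_n$ and $(1-\tau)Q_n$.

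For $1\le k\le n$, the refit dates are $T=n,n+k,n+2k,\dots$. A **$k$-rule** issues the forecasts

$$
\hat\theta_t=\hat\mu\Big(\hat w_t+\sum_{j=1}^{t-T-1}\hat\pi_jY_{t-j}^2\Big)^{1/2},\qquad T<t\le T+k. \tag{2}
$$

Here $\hat\mu\in\mathbb R$, $\hat w_t\ge0$ and $\hat\pi_j\ge0$ are chosen at date $T$. They may be arbitrary measurable functions of $Y_1,\dots,Y_T$ and of an independent random seed.

This class contains filtered historical simulation based on a GARCH model of any order with nonnegative coefficients, with any estimator, window and initialization. The case $k=n$ is the fit-once scheme. **For $k=1$, the form (2) imposes no restriction on the forecast.**

### 2.2 Minimax lower bound

For $\delta>2$ and $K\ge1$, let $\mathcal P=\mathcal P(q,\delta,K)$ be the set of models (1) that satisfy the following conditions.

**(C1)** The $e_t$ are IID with mean zero, variance one and a density bounded by $K$.

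**(C2)** The coefficients are nonnegative, $\sum_i(\alpha_i+\beta_i)<1$, and $\{Y_t\}$ is the stationary causal solution. In addition, $w:=\omega/(1-\sum_i\beta_i)\ge1/K$.

**(C3)** $E|Y_t|^\delta\le K$.

These are uniform versions of the usual density, positivity and moment conditions. Condition (C2) gives the floor $\sigma_t^2\ge1/K$, and with (C3) it implies $\sum_i\alpha_i/(1-\sum_i\beta_i)\le1-K^{-2}$. Coefficients may vanish or be unidentified, and $\sum_i\beta_i$ may be arbitrarily close to one.

For the lower bounds we assume $K\ge K_0:=76+2^{\delta/2}E|Z|^\delta$, where $Z\sim N(0,1)$. Define

$$
\kappa_n=n^{\max(4/\delta-1,\,0)},\qquad \mathcal R_{n,k}=\frac{\sqrt{\kappa_n\min(k,\kappa_n)}}{n}.
$$

The number $\kappa_n$ is the largest order, in probability, that the sample fourth moment can have under (C3).

**Theorem 1.** *Let $2<\delta<4$ and $K\ge K_0$. There is $c>0$ such that, for all large $n$, all $1\le k\le n$ and every $k$-rule,*

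$$
\sup_{P\in\mathcal P}P\big(Q_n\ge c\,\mathcal R_{n,k}\big)\ge\frac1{100}.
$$

*The supremum may be restricted to two GARCH(1,1) models with the same error distribution. For $k=1$ they are ARCH(1) models.*

The errors in the construction are Gaussian, apart from a jump of order $n^{1/\delta}$ that has probability $1/n$. One model has constant volatility. The other has an ARCH effect that cannot be detected before the first jump, but matters greatly after it. A rule must choose its reaction to the jump before seeing the consequences, and cannot correct that choice until the next refit.

**Remark 1.** The two models depend on $n$, so Theorem 1 does not conflict with limit theorems at a fixed model. It shows that they have no uniform out-of-sample counterpart. ARCH(1) is a submodel of each of the four families simulated by Ma, Peng and Zhang (2026). The proof uses only that the target is a multiple of $\sigma_t$, with a multiplier determined by the error law and bounded away from zero. It therefore also applies to forecasting $\sigma_t$ itself.

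### 2.3 A two-step procedure attaining the bound

A candidate filter is a vector $\vartheta=(w',a_1,\dots,a_q,b_1,\dots,b_q,h_1',\dots,h_q')$. Set $h_t(\vartheta)=h_t'$ for $t\le q$, and

$$
h_t(\vartheta)=\Big(1-\sum_ib_i\Big)w'+\sum_ia_iY_{t-i}^2+\sum_ib_ih_{t-i}(\vartheta),\qquad t>q.
$$

Let $\Theta_n$ consist of the candidates whose coordinates are multiples of $n^{-6}$ and satisfy

$$
w',h_i'\in[1/\log n,\,n],\qquad a_i\in[0,n],\qquad b_i\ge0,\qquad \textstyle\sum_ib_i\le1 .
$$

Candidates are scored by the Cauchy quasi-likelihood

$$
\Lambda_T(\vartheta)=\sum_{t=1}^T\Big\{\log\Big(1+\frac{Y_t^2}{h_t(\vartheta)}\Big)+\frac12\log h_t(\vartheta)\Big\}.
$$

The survivors at date $T$ are

$$
V_T=\Big\{\vartheta\in\Theta_n:\ \Lambda_t(\vartheta)\le\min_{\Theta_n}\Lambda_t+(\log n)^2\ \text{ for all }t\le T\Big\}.
$$

**Algorithm 1.** Order $\Theta_n$ uniformly at random, once and independently of the data. At each refit date $T$, proceed as follows.

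1. Let $\hat\vartheta$ be the first element of $V_T$. If $V_T$ is empty, forecast zero until the next refit date.
2. Let $\hat\mu(\hat\vartheta)$ be the sample $\tau$-expectile of the residuals $Y_t/\sqrt{h_t(\hat\vartheta)}$, $n/2<t\le n$.
3. Forecast $\hat\theta_t=\hat\mu(\hat\vartheta)\sqrt{h_t(\hat\vartheta)}$ for $T<t\le T+k$.

This is a $k$-rule, and it uses neither $\delta$ nor $K$.

**Theorem 2.** *Let $\delta>2$ and $K\ge1$. There is a constant $A$, depending only on $q$, such that Algorithm 1 satisfies*

$$
\max_{1\le k\le n}\ \sup_{P\in\mathcal P}P\big(Q_n>(\log n)^A\,\mathcal R_{n,k}\big)\longrightarrow0 .
$$

For $2<\delta<4$, the two theorems give the following minimax rates, up to logarithms.

| Refitting period | Rate of $Q_n$ | Rate at $\delta=3$ |
|---|---|---|
| $k=1$ (all methods) | $n^{-(3/2-2/\delta)}$ | $n^{-5/6}$ |
| $1\le k\le n^{4/\delta-1}$ | $\sqrt k\,n^{-(3/2-2/\delta)}$ | $\sqrt k\,n^{-5/6}$ |
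| $n^{4/\delta-1}\le k\le n$ | $n^{-(2-4/\delta)}$ | $n^{-2/3}$ |

Thus a refitting period longer than $\kappa_n$ gives the same exponent as never refitting. The proof also shows that Algorithm 1 changes its filter only $O_P(\log n)$ times. The gain from a small $k$ comes from replacing a refuted filter promptly.

**Remark 2.** The algorithm runs in polynomial time for fixed $q$, but its grid is too large for practical use. Its purpose is to establish the rate.

## 3 Two Extensions

### 3.1 Light-tailed errors

For $\delta\ge4$, Theorem 2 gives the rate $1/n$ up to logarithms. Some diverging factor is necessary.

**Theorem 3.** *Let $\delta>2$ and $K\ge K_0$. There is $c>0$ such that, for all large $n$ and every forecasting method,*

$$
\sup_{P\in\mathcal P}P\Big(Q_n\ge c\,\frac{\log\log n}{n}\Big)\ge\frac12 .
$$

*The supremum may be restricted to GARCH(1,1) models with standard normal errors.*

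A weak ARCH effect can sit at any of about $\log n$ nearly orthogonal memory lengths. The same mechanism appears in testing white noise against ARMA(1,1) (Hannan, 1982).

### 3.2 Conditional expectile-based expected shortfall

The conditional XES (Daouia, Girard and Stupfler, 2020; Ma, Peng and Zhang, 2026) is $\xi_\tau\sigma_t$, where $\xi_\tau=\tau^{-1}\int_0^\tau\mu_s\,ds$. To forecast it, replace the sample expectile in Step 2 of Algorithm 1 by its average over the levels $s\in(0,\tau)$.

**Theorem 4.** *With this modification, Theorems 1–3 hold for the target $\theta_t=\xi_\tau\sigma_t$, under the same conditions.*

## 4 Conclusion

Under (C1)–(C3), uniform out-of-sample accuracy of order $1/n$, up to logarithms, is attainable exactly when $\delta\ge4$. Below this threshold the best exponent depends on the tails and, for ARCH-type filters, on the refitting period. Leaving the error distribution unspecified costs at most logarithmic factors.

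The exact logarithmic factors remain open. Our upper bound holds in probability, and the rate in expectation may be different. Upper bounds with a conditional mean, with leverage terms, or without a volatility floor are also left for future work.

## Appendix: Proofs

Write $v_t=\sigma_t^2$, $\mathcal F_t=\sigma(e_s:s\le t)$ and $L=\log n$. Positive constants $c,C$ depend only on $\tau,q,\delta,K$ and may change from line to line. Throughout, $n$ is large. We write $Z_n=\tilde O_P(x_n)$ if $P(|Z_n|>L^Ax_n)\to0$, uniformly over $\mathcal P$ and $k$, for some $A=A(q)$.

### A.1 Elementary facts on expectiles

Let $\hat\mu_s(x)$ be the sample $s$-expectile of $x\in\mathbb R^N$.

**Lemma 1.** *Let $0<s\le1/2$ and assume (C1).*

*(i) $|\hat\mu_s(x)-\hat\mu_s(x')|\le\min(N,1/s)\,N^{-1}\sum_t|x_t-x_t'|$.*

*(ii) $|\mu_s|\le s^{-1/2}$, and $E|\hat\mu_s(e_1,\dots,e_N)-\mu_s|\le\min\{1/(s\sqrt N),\,2/\sqrt s\}$.*

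*(iii) $\mu_\tau\le-c$.*

*Proof.* The $s$-expectile of $X$ is the root $y$ of $E\psi_s(X-y)=0$, where $\psi_s(x)=\min\{sx,(1-s)x\}$. It therefore equals the minimum of $E[WX]/E[W]$ over random weights $W\in[s,1-s]$, as in Bellini et al. (2014). For an empirical law, each normalized weight is at most $\min\{1,1/(sN)\}$. This gives (i).

Since $E(W/EW)^2\le1/s$, the expectile is at most $s^{-1/2}\|X\|_2$ in absolute value. Applied to the true and empirical laws, this gives the first and last bounds in (ii). The function $y\mapsto N^{-1}\sum_t\psi_s(e_t-y)$ has slope at most $-s$. At $y=\mu_s$ it has mean zero and variance at most $1/N$, because $\psi_s$ is 1-Lipschitz. This gives the remaining bound.

For (iii), take $W=\tau+(1-2\tau)I(e_t<0)$ to get $\mu_\tau\le-(1-2\tau)E|e_t|/2$. The density bound gives $E|e_t|\ge1/(8K)$. ∎

### A.2 Proof of Theorem 1

**Step 1: Two models.** Put $M=n^{2/\delta}$, so that $\kappa_n=M^2/n$. Let $\epsilon=1/50$ and

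$$
m=\max\Big\{1,\big\lfloor\min\{k/4,(\epsilon/144)^2\kappa_n\}\big\rfloor\Big\},\qquad \alpha=\frac{\epsilon}{\sqrt{nm}},\qquad\beta=1-\frac1m .
$$

Then $m\asymp\min(k,\kappa_n)$, $\alpha M\ge144$ and $\alpha m\to0$, uniformly in $k$.

Take independent variables $B_t\sim\text{Bernoulli}(1/n)$, $Z_t\sim N(0,1)$, and $U_t$ uniform on $[-2,-1]\cup[1,2]$. Set

$$
e_t=(1-B_t)\nu Z_t+B_t\sqrt M\,U_t,\qquad \nu^2=\frac{1-7M/(3n)}{1-1/n}\in[1/2,1].
$$

This law has mean zero, variance one, density at most one, and $E|e_t|^\delta\le19$.

Both models are driven by these errors. In model 0, $\sigma_t\equiv1$. In model 1, the conditional variance satisfies

$$
v_{t+1}=1+\alpha(Y_t^2-\nu^2)+\beta(v_t-1). \tag{3}
$$

In this proof $v_t$ always refers to model 1. Its floor is $w=1-\alpha m\nu^2\in[1/2,1]$. Iterating $v_{t+1}=w/m+(\alpha e_t^2+\beta)v_t$ and using Minkowski's inequality gives

$$
\|v_t\|_{\delta/2}\le w/(1-19\alpha m)\le2 .
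$$

Thus $E|Y_t|^\delta\le76$, and both models belong to $\mathcal P$.

**Step 2: The models are close up to and including the first jump.** Let $g=\lceil n/L\rceil$. For $n\le s<2n$, define the disjoint events

$$
E_s=\{v_{-g}\le n,\ \ B_t=0\text{ for }-g\le t<s,\ \ B_s=1\}.
$$

They satisfy $P(E_s)\ge(1-2/n)(1-1/n)^{2n+g}/n\ge1/(8n)$.

On $E_s$, for $-g\le t<s$,

$$
v_{t+1}-1=(\beta+\alpha\nu^2)(v_t-1)+\alpha\nu^2v_t(Z_t^2-1),
$$

and $0\le\beta+\alpha\nu^2\le1-1/(2m)$. Hence $x_t=E[(v_t-1)^2\mid E_s]$ satisfies

$$
x_{t+1}\le\Big(1-\frac1{2m}\Big)x_t+4\alpha^2(1+x_t)\le\Big(1-\frac1{4m}\Big)x_t+4\alpha^2. \tag{4}
$$

We have $x_{-g}\le n^2$, and $g/m$ exceeds a positive power of $n$. So $x_t\le17\epsilon^2/n$ for $1\le t\le s$.

For $v\ge1/2$, the Kullback–Leibler divergence of $N(0,\nu^2v)$ from $N(0,\nu^2)$ is at most $(v-1)^2$. By the chain rule and convexity in the law of $v_1$, the divergence between the two laws of $(Y_1,\dots,Y_{s-1})$ given $E_s$ is at most $34\epsilon^2$. Including $Y_s$ adds at most $CE[|v_s-1|\mid E_s]=o(1)$ to the total variation distance. By Pinsker's inequality,

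$$
\text{the two laws of }(Y_1,\dots,Y_s)\text{ given }E_s\text{ are within }1/8\text{ in total variation.} \tag{5}
$$

**Step 3: The reaction to the jump is fixed at time $s$.** If $m=1$, call every $s\in[n,2n)$ admissible. If $m\ge2$, call $s$ admissible when $T<s$ and $s+m\le T+k\le2n$ for some refit date $T$. In that case $m\le k/4$, and there are at least $n/(2k)$ complete blocks. In both cases at least $3n/8$ dates are admissible.

Fix an admissible $s$, and let $\|\cdot\|$ be the Euclidean norm over $t=s+1,\dots,s+m$. Let $S$ be the value of $\|\hat\theta\|^2$ obtained by setting all returns after time $s$ to zero. It is a function of $Y_1,\dots,Y_s$ and the seed. We claim that

$$
S\le\|\hat\theta\|^2\le S\Big(1+Y_s^{-2}\sum_{s<t<s+m}Y_t^2\Big). \tag{6}
$$

For $m=1$ all three quantities are equal. For $m\ge2$, (2) gives $S\ge\hat\mu^2Y_s^2\sum_{j\le m}\hat\pi_j$. The later returns add between zero and $\hat\mu^2\sum_{j\le m}\hat\pi_j\sum_{s<t<s+m}Y_t^2$. This proves (6).

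**Step 4: That reaction is wrong in one of the models.** Let

$$
H=\mu_\tau^2\alpha mM=\mu_\tau^2\epsilon\sqrt{m\kappa_n}.
$$

By Lemma 1(iii), $H\ge cn\mathcal R_{n,k}$.

In model 0, $\|\theta\|=|\mu_\tau|\sqrt m\le\sqrt H/12$. If $S>H/32$, then (6) gives $\|\hat\theta-\theta\|\ge\sqrt H/12$.

In model 1, on $E_s$, we have $Y_s^2\ge M/2$ and $v_{s+j}\ge\alpha\beta^{j-1}Y_s^2$. Since $\sum_{j=1}^m\beta^{j-1}\ge m/2$, it follows that $\|\theta\|\ge\sqrt H/2$. For $t>s$ we also have $E[Y_t^2\mid\mathcal F_s]\le2+v_{s+1}$, and $E[v_{s+1}\mid E_s]\le C\alpha M$. By Markov's inequality,

$$
P_1\Big(\sum_{s<t<s+m}Y_t^2>Y_s^2\ \Big|\ E_s\Big)\le C\alpha m\to0 .
$$

Outside this event, $S\le H/32$ implies $\|\hat\theta\|\le\sqrt H/4$ by (6), and so $\|\hat\theta-\theta\|\ge\sqrt H/4$.

Let $F=\{nQ_n\ge H/144\}$. Applying (5) to the event $\{S>H/32\}$ gives

$$
P_0(F\mid E_s)+P_1(F\mid E_s)\ge7/8-o(1)\ge3/4 .
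$$

Summing over admissible $s$ yields $P_0(F)+P_1(F)\ge\frac34\cdot\frac38\cdot\frac18>\frac2{100}$. ∎

### A.3 Auxiliary lemmas

Every model in $\mathcal P$ has the ARCH($\infty$) form

$$
v_t=w+\sum_{j\ge1}\pi_jY_{t-j}^2,\qquad\pi_j\ge0 .
$$

Let $\bar v=Ev_t\le K$. Then $\bar\pi:=\sum_j\pi_j=1-w/\bar v\le1-K^{-2}$. Also $E|e_t|^\delta\le C$. Since $\|e_t^2\|_1=1$, interpolation gives an exponent $p_0>1$, depending only on $\delta$ and $K$, such that

$$
\lambda:=\|e_t^2\|_{p_0}\le2,\qquad\lambda\bar\pi\le1-K^{-2}/2. \tag{7}
$$

The next lemma is the anti-concentration inequality. The variable $D$ may have infinite variance. The proof resamples one error at a time, as in Wu (2005).

**Lemma 2.** *Let $w_1,\dots,w_N\in[1/K,W]$ be constants, and define*

$$
X_i=e_i^2v_i',\qquad v_i'=w_i+\sum_{j<i}\pi_jX_{i-j}.
$$

*There is $c_W>0$, depending only on $W,\delta,K$, such that for all $x_0\in\mathbb R$ and $x\in\mathbb R^N$, the variable $D=x_0+\sum_ix_iX_i$ satisfies*

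$$
P(|D|\ge c\|x\|)\ge c_W .
$$

*Proof.* Assume $x\ne0$. Let $\Pi$ be the strictly lower triangular matrix with entries $\pi_{i-l}$, so that $\|\Pi\|\le\bar\pi$. The variables $u_i=(e_i^2-1)v_i'$ are martingale differences, and $(I-\Pi)X=(w_i+u_i)_i$. Hence

$$
D=ED+\sum_iz_iu_i,\qquad z=(I-\Pi^\top)^{-1}x,\qquad\|z\|\ge\|x\|/2 .
$$

Put $\gamma_i=I(e_i^2>1)-P(e_i^2>1)$. Then $E[D\gamma_i]=z_i\,Ev_i'\,E(e_i^2-1)_+$. The density bound gives $E(e_i^2-1)_+=E|e_i^2-1|/2\ge c$. So, for some $c_1>0$,

$$
\big\|(E[D\gamma_i])_i\big\|\ge2c_1\|x\|.
$$

Let $b=c_1\|x\|$ and $f(y)=\operatorname{sign}(y)(|y|-b)_+$. We have $|D-f(D)|\le b$, and the $\gamma_i$ are orthogonal with norms at most one. Bessel's inequality applied to $D-f(D)$ therefore gives

$$
\big\|(E[f(D)\gamma_i])_i\big\|\ge c_1\|x\|. \tag{8}
$$

Let a superscript $(i)$ indicate that $e_i$ is replaced by an independent copy. Then $E[f(D^{(i)})\gamma_i]=0$. Since $f$ is 1-Lipschitz and vanishes on $[-b,b]$, Hölder's inequality gives

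$$
|E[f(D)\gamma_i]|\le\|D-D^{(i)}\|_{p_0}\,\{2P(|D|>b)\}^{1-1/p_0}. \tag{9}
$$

By (7), the nonnegative matrix $\Gamma=(I-\lambda\Pi)^{-1}$ has row sums and operator norm at most $2K^2$. The recursion and Minkowski's inequality give $\|X_l\|_{p_0}\le CW$. For $l>i$ they also give

$$
\|X_l-X_l^{(i)}\|_{p_0}\le\lambda\sum_j\Pi_{lj}\|X_j-X_j^{(i)}\|_{p_0}.
$$

Thus $\|X_l-X_l^{(i)}\|_{p_0}\le CW\Gamma_{li}$, and $\|D-D^{(i)}\|_{p_0}\le CW\sum_l\Gamma_{li}|x_l|$. Inserting this in (9) and comparing with (8) yields

$$
c_1\le CW\{2P(|D|>b)\}^{1-1/p_0}.\qquad∎
$$

We turn this into a pathwise bound by the block small-ball method (Mendelson, 2015; Simchowitz et al., 2018). Let $m_n=\lfloor n/L^2\rfloor$.

**Lemma 3.** *Consider a fixed family of at most $n^C$ processes $D_t=p_t+\sum_{j<t}d_jY_{t-j}^2$, where the $d_j$ are nonrandom and the $p_t$ are $\mathcal F_q$-measurable. For each $\eta>0$ there is $c_\eta>0$ such that, for large $n$ and with probability at least $1-\eta$, every member satisfies*

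$$
\sum_{t\le n}\Big(\frac{D_t}{v_t+|D_t|}\Big)^2\ge c_\eta\,n\min\Big(1,\sum_{j\le m_n}d_j^2\Big).
$$

*Proof.* Split $(q,n]$ into $J=\lfloor(n-q)/(2m_n)\rfloor$ blocks $(s,s+2m_n]$, discarding the remainder. Then $J\ge L^2/3$ and $Jm_n\ge n/3$.

Fix $W\ge K$. Call a block calm if $v_{s-i}\le W$ and $Y_{s-i}^2\le W$ for $0\le i<q$. By Markov's inequality, at least half of the blocks are calm with probability at least $1-4qK/W$. Choose $W$ so that this exceeds $1-\eta/2$.

Given $\mathcal F_s$, the variables $Y_{s+i}^2$ have the form in Lemma 2, where $w_i$ is the value of $v_{s+i}$ when all returns after $s$ are set to zero. In a calm block, induction in (1) gives $w_i\le W$, because $\omega=\{1-\sum_l(\alpha_l+\beta_l)\}\bar v$. It follows also that $E[v_t\mid\mathcal F_s]\le K^2W$ for $t>s$.

Fix a member of the family. Call $t$ good if

$$
|D_t|\ge c\Big(\sum_{j\le m_n}d_j^2\Big)^{1/2}\quad\text{and}\quad v_t\le2K^2W/c_W .
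$$

By Lemma 2 and Markov's inequality, each $t$ in the second half of a calm block is good with conditional probability at least $c_W/2$. So, with conditional probability at least $c_W/4$, that block contains at least $c_Wm_n/4$ good dates.

By the Azuma–Hoeffding inequality, outside an event of probability $\exp(-c\,c_W^2J)$, at least $c_WJ/16$ blocks have this property whenever half of the blocks are calm. Since $J\ge L^2/3$, a union bound over the family costs $o(1)$. Summing over the good dates proves the lemma. ∎

Let $\mathcal E_\ell$ be the set of sequences $(x_t)_{t\ge1}$ such that $\prod_{u=1}^\ell(\mathsf S-\lambda_u)x=0$ for some complex numbers $|\lambda_u|\le1$, where $\mathsf S$ is the forward shift. The next lemma is an elementary inequality of Turán type (compare Nazarov, 1993).

**Lemma 4.** *Let $x\in\mathcal E_\ell$, $s\ge0$ and $m\ge\ell$. For $s+m<t\le N$,*

$$
|x_t|\le C_\ell\,(N/m)^\ell\,\frac1m\sum_{i=s+1}^{s+m}|x_i| .
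$$

*Proof.* For each $i\ge1$ we have $\prod_u(\mathsf S^i-\lambda_u^i)x=0$. So the generating function of $(x_{j+li})_{l\ge0}$ is $R(z)/\prod_u(1-\lambda_u^iz)$, where the absolute coefficients of the polynomial $R$ sum to at most $2^\ell\sum_{a=0}^{\ell-1}|x_{j+ai}|$. Expanding the denominator gives

$$
|x_{j+li}|\le2^\ell(l+1)^{\ell-1}\sum_{a=0}^{\ell-1}|x_{j+ai}| .
$$

Take $i=i_0:=\lfloor m/\ell\rfloor$, and sum over $s<j\le s+i_0$ and $l\le N/i_0$. This yields

$$
\sum_{s<u\le N}|x_u|\le C_\ell(N/m)^\ell\sum_{s<u\le s+m}|x_u| .
$$

For $t>s+m$ and each $i\le i_0$, the recurrence with step $i$ also gives $|x_t|\le2^\ell\sum_{a=1}^\ell|x_{t-ai}|$. Average this over $i$ and use the last display. ∎

Put $y_t=Y_t^2-\bar v$, $p=\min(\delta/2,2)$ and $M=n^{1/p}$. Then $M^2=n\kappa_n$.

**Lemma 5.** $E\sup_{\phi\in\mathbb R}\big|\sum_{t=1}^{2n}y_te^{\mathrm it\phi}\big|\le CML$.

*Proof.* Let $u_t=Y_t^2-v_t$, so that $E|u_t|^p\le C$. Iterating $y_t=u_t+\sum_j\pi_jy_{t-j}$ in $L^1$ writes $y_t$ as a moving average of the $u_t$, with nonnegative weights summing to at most $K^2$. By stationarity, it suffices to prove the bound for $u_t$.

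Let $u_t'$ be $u_tI(|u_t|\le M)$ minus its conditional mean given $\mathcal F_{t-1}$, and let $\mathcal V=\sum_{t\le2n}E[u_t'^2\mid\mathcal F_{t-1}]$. Since $M^p=n$,

$$
E\sum_{t\le2n}|u_t-u_t'|\le CM,\qquad E\mathcal V\le CM^2 .
$$

For constants $|x_t|\le1$, the inequality $e^z\le1+z+z^2$ on $[-1,1]$ gives

$$
E\exp\Big\{\frac1{2M}\sum_tx_tu_t'-\frac{\mathcal V}{4M^2}\Big\}\le1 .
$$

By Jensen's inequality, the maximum of $\sum_tx_tu_t'$ over $N$ such sequences has mean at most $2M\log N+CM$. Apply this to $\pm\cos t\phi$ and $\pm\sin t\phi$ at $n^3$ equally spaced frequencies. Passing to all frequencies costs at most $CM$, since $|u_t'|\le2M$. ∎

Let $\varphi(z)=\log\cosh(z/2)$, and let $\varsigma>0$ minimize $E\varphi(\log(e_t^2/\varsigma))$. The quasi-likelihood estimates the rescaled variance $h_t:=\varsigma v_t$. Define the absolute and relative errors

$$
D_t(\vartheta)=h_t(\vartheta)-h_t,\qquad r_t(\vartheta)=\frac{|D_t(\vartheta)|}{h_t(\vartheta)+h_t}\le1 .
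$$

**Lemma 6.** *We have $c\le\varsigma\le C$. With probability tending to one uniformly over $\mathcal P$, the set $V_{2n}$ is nonempty and*

$$
\sum_{t\le T}r_t(\vartheta)^2\le CL^2\qquad\text{for all }T\le2n\text{ and }\vartheta\in V_T .
$$

*Proof.* By (C1), $E\exp(|\log e_t^2|/4)\le C$. Since $|z|/2-1\le\varphi(z)\le|z|/2$, the minimizer satisfies $|\log\varsigma|\le C$. Hence $\zeta_t=\log(e_t^2/\varsigma)$ has $Ee^{|\zeta_t|/4}\le C$.

Let $\Delta_t(g)=\varphi(\zeta_t-g)-\varphi(\zeta_t)$. We claim that, for a small constant $\eta>0$,

$$
Ee^{-\eta\Delta_t(g)}\le\exp\{-c\min(g^2,1)\}\qquad\text{for all }g\in\mathbb R. \tag{10}
$$

First, $\Delta_t(g)\ge|g|/2-|\zeta_t|-1$. For $\eta\le1/4$, Jensen's inequality bounds the left side by $\exp\{-\eta(|g|/2-C)\}$. This is at most $e^{-\eta}$ when $|g|\ge G$, for a constant $G$ free of $\eta$.

Second, $g\mapsto E\Delta_t(g)$ has its minimum at zero, and its second derivative is at least some $c_G>0$ on $[-G,G]$, because $E|\zeta_t|\le C$. Also $|\Delta_t(g)|\le|g|/2$. For $|g|\le G$ and $\eta\le1/G$, the left side of (10) is therefore at most $1-\eta c_Gg^2/2+\eta^2g^2/4$. Taking $\eta\le c_G$ proves (10).

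Let $\Lambda_T^0$ be the criterion computed from $h_t$, and let $g_t=\log(h_t(\vartheta)/h_t)$. Then $g_t$ is predictable, $r_t=|\tanh(g_t/2)|\le\min(|g_t|,1)$, and

$$
\Lambda_T(\vartheta)-\Lambda_T^0=\sum_{t\le T}\Delta_t(g_t).
$$

Use (10), the maximal inequality for nonnegative supermartingales, and $|\Theta_n|\le n^C$. With probability at least $1-1/n$,

$$
\Lambda_T(\vartheta)-\Lambda_T^0\ge c\sum_{t\le T}r_t(\vartheta)^2-CL\qquad\text{for all }T\text{ and }\vartheta. \tag{11}
$$

The process $h_t$ is the filter with parameter $(\varsigma w,(\varsigma\alpha_i),(\beta_i),h_1,\dots,h_q)$. Round this parameter down to multiples of $n^{-6}$, and call the result $\vartheta^*$. With probability tending to one, $\vartheta^*\in\Theta_n$ and $\max_{t\le2n}(Y_t^2+v_t)\le n^2$. Each step of the recursion then adds at most $Cn^{-4}$ to the largest error so far. Hence $\max_{t\le2n}|D_t(\vartheta^*)|\le Cn^{-3}$, and $\Lambda_T(\vartheta^*)\le\Lambda_T^0+1$ for all $T\le2n$.

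By (11), $\vartheta^*\in V_{2n}$. Every $\vartheta\in V_T$ satisfies $\Lambda_T(\vartheta)\le\Lambda_T^0+1+L^2$, and (11) then gives the stated bound. ∎

### A.4 Proof of Theorem 2

We work on the event of Lemma 6. All bounds in Steps 1–3 are uniform over $\vartheta\in V_n$.

**Step 1: Survivors have nearly correct lag weights.** Let $\pi_j(\vartheta)$ be the Taylor coefficients of $\sum_ia_iz^i/(1-\sum_ib_iz^i)$, and let $d_j=\pi_j(\vartheta)-\varsigma\pi_j$. Write

$$
D_t(\vartheta)=p_t+G_t,\qquad G_t=\sum_{j<t}d_jy_{t-j}.
$$

The polynomial $\mathsf S^q-\sum_ib_i\mathsf S^{q-i}$ has its roots in the closed unit disc. It annihilates $(\pi_j(\vartheta))_{j\ge1}$, and it maps $h_t(\vartheta)-\sum_{j<t}\pi_j(\vartheta)y_{t-j}$ to a nonrandom constant sequence. The same holds for the true filter. Hence $(d_j)$ and $(p_t)$ belong to $\mathcal E_{2q+1}$, and every $p_t$ is $\mathcal F_q$-measurable.

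Since $r_t\ge c|D_t|/(v_t+|D_t|)$, Lemmas 3 and 6 give $\sum_{j\le m_n}d_j^2=\tilde O_P(1/n)$. Lemma 4 with $s=0$ and $m=m_n$ extends this to

$$
\sum_{j\le2n}d_j^2=\tilde O_P(1/n).
$$

By Parseval's identity and Lemma 5,

$$
\sum_{t\le2n}G_t^2\le\Big(\sum_{j\le2n}d_j^2\Big)\sup_\phi\Big|\sum_{t\le2n}y_te^{\mathrm it\phi}\Big|^2=\tilde O_P(\kappa_n). \tag{12}
$$

**Step 2: Their absolute errors stay controlled out of sample.** By Lemma 6, at most $CL^2$ dates $t\le n$ have $r_t>1/2$. So some interval $I\subset[1,n/2]$ of length at least $cn/L^2$ contains none of them. On $I$ we have $|D_t|\le4h_tr_t$. Moreover,

$$
\sum_{t\le n}h_t^2\le\Big(\sum_{t\le n}h_t^p\Big)^{2/p}=O_P(n\kappa_n).
$$

The Cauchy–Schwarz inequality, Lemma 6 and (12) give

$$
\sum_{t\in I}|p_t|\le\sum_{t\in I}(|D_t|+|G_t|)=\tilde O_P(\sqrt{n\kappa_n}).
$$

By Lemma 4, $\max_{n/2<t\le2n}|p_t|=\tilde O_P(\sqrt{\kappa_n/n})$. With (12), this proves

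$$
\max_{\vartheta\in V_n}\ \sum_{n/2<t\le2n}D_t(\vartheta)^2=\tilde O_P(\kappa_n). \tag{13}
$$

We have $(\sqrt{h_t(\vartheta)}-\sqrt{h_t})^2\le|D_t|r_t$. So, simultaneously for all sets of dates $\mathcal T\subset(n/2,2n]$,

$$
\sum_{t\in\mathcal T}\big(\sqrt{h_t(\vartheta)}-\sqrt{h_t}\big)^2\le\tilde O_P(\sqrt{\kappa_n})\Big(\sum_{t\in\mathcal T}r_t(\vartheta)^2\Big)^{1/2}. \tag{14}
$$

**Step 3: The residual expectile.** Every candidate has $h_t(\vartheta)\ge1/L$. Therefore

$$
\Big|\frac{Y_t}{\sqrt{h_t(\vartheta)}}-\frac{e_t}{\sqrt\varsigma}\Big|\le C\sqrt L\,|e_t|\,\big|\sqrt{h_t(\vartheta)}-\sqrt{h_t}\big| .
$$

By the Cauchy–Schwarz inequality, (14) and Lemma 6, the average of the left side over $n/2<t\le n$ is $\tilde O_P(\kappa_n^{1/4}n^{-1/2})$. Parts (i) and (ii) of Lemma 1 then give

$$
\max_{\vartheta\in V_n}\big|\hat\mu(\vartheta)-\mu_\tau/\sqrt\varsigma\big|^2=\tilde O_P(\sqrt{\kappa_n}/n). \tag{15}
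$$

In particular, $\max_{V_n}|\hat\mu(\vartheta)|=O_P(1)$.

**Step 4: Few candidates are ever used.** This is the randomized halving argument of online learning (Maass, 1991). Condition on the data, and list $\Theta_n$ so that each of the nested sets $V_T$ is an initial segment. A selected candidate has a smaller random rank than every candidate before it in this list. The $i$-th candidate has this property with probability $1/i$. The expected number of distinct candidates used is thus at most $1+\log|\Theta_n|\le CL$.

**Step 5: Conclusion.** Let $\vartheta$ be a selected candidate, $\mathcal T$ the set of dates on which it is used, and $T$ the last refit date at which it is selected. Then $\vartheta\in V_T\subset V_n$ and $\mathcal T\subset(n,T+k]$.

Lemma 6 and $r_t\le1$ give $\sum_{\mathcal T}r_t^2\le CL^2+k$. Since $h_t\ge c$, (13) also gives $\sum_{\mathcal T}r_t^2=\tilde O_P(\kappa_n)$. By (14), uniformly over the selected candidates,

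$$
\sum_{t\in\mathcal T}\big(\sqrt{h_t(\vartheta)}-\sqrt{h_t}\big)^2=\tilde O_P(n\mathcal R_{n,k}).
$$

For $t\in\mathcal T$,

$$
\hat\theta_t-\theta_t=\hat\mu(\vartheta)\big(\sqrt{h_t(\vartheta)}-\sqrt{h_t}\big)+\big(\hat\mu(\vartheta)-\mu_\tau/\sqrt\varsigma\big)\sqrt{h_t}.
$$

By Step 4, the squares of the first term sum over the whole test period to $\tilde O_P(n\mathcal R_{n,k})$. By (15) and $\sum_{t\le2n}h_t=O_P(n)$, the squares of the second sum to $\tilde O_P(\sqrt{\kappa_n})$. Hence $Q_n=\tilde O_P(\mathcal R_{n,k})$. ∎

### A.5 Proof of Theorem 3

Let $J=\lfloor L/(2\log16)\rfloor$ and $x^2=(\log J)/(2500\,n)$. For $1\le i\le J$, let $P_i$ be model (3) with standard normal errors, $\nu=1$, and

$$
m=16^i\le\sqrt n,\qquad\alpha=x/\sqrt m,\qquad\beta=1-1/m .
$$

Since $\alpha m\to0$, the Minkowski argument of A.2 gives $v_t\ge1/2$, $\|v_t\|_{\delta/2}\le2$ and $Ev_t^2<\infty$. Thus $P_i\in\mathcal P$.

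The stationary version of (4) gives $E(v_t-1)^2\le16x^2$. As in A.2, the law of $Y_1,\dots,Y_{2n}$ under $P_i$ has divergence at most $32nx^2\le(\log J)/50$ from the IID normal law. By Fano's inequality, any estimator of $i$ errs with probability at least $3/4$ under some $P_i$.

The lag weights $\pi^{(i)}_j=\alpha\beta^{j-1}$ satisfy $\|\pi^{(i)}\|^2\ge x^2/2$ and $\langle\pi^{(i)},\pi^{(l)}\rangle\le x^2/4$ for $l\ne i$. Their tails beyond lag $m_n$ are smaller than any power of $1/n$. Hence

$$
\sum_{j\le m_n}\big(\pi_j^{(i)}-\pi_j^{(l)}\big)^2\ge x^2/4 .
$$

Define the observable paths $\tilde v_t^{(l)}=1+\sum_{j<t}\pi_j^{(l)}(Y_{t-j}^2-1)\ge1/2$. Under $P_i$, for $t>n$, we have $E|\tilde v_t^{(i)}-v_t|\le2e^{-\sqrt n/2}$. For $l\ne i$, put $D_t=\tilde v_t^{(l)}-v_t$ and note that

$$
\Big(\sqrt{\tilde v_t^{(l)}}-\sqrt{v_t}\Big)^2\ge\frac18\Big(\frac{D_t}{v_t+|D_t|}\Big)^2 .
$$

Apply Lemma 3 with the time origin shifted to $n$. With $P_i$-probability at least $3/4$, the average squared distance from $\mu_\tau(\tilde v_t^{(l)})^{1/2}$ to $\theta_t$ over the test period is at least $cx^2$ for all $l\ne i$, and at most $n^{-2}$ for $l=i$.

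Estimate $i$ by the path nearest to the forecasts. On the event just described, this estimate is correct whenever $Q_n<cx^2/9$. Therefore $P_i(Q_n\ge cx^2/9)\ge1/2$ for some $i$. Finally, $x^2\asymp(\log\log n)/n$. ∎

### A.6 Proof of Theorem 4

Expectiles increase with the level, so $\xi_\tau\le\mu_\tau\le-c$. This is the only property of the multiplier used in A.2 and A.5.

For the upper bound, integrate Lemma 1 over $s\in(0,\tau)$. Part (i) shows that the sample XES is Lipschitz, with constant $C\log N$, with respect to $N^{-1}\sum_t|x_t-x_t'|$. Part (ii) shows that $|\xi_\tau|\le C$, and that the sample XES of $e_1,\dots,e_N$ has mean absolute error at most $CN^{-1/2}\log N$. Hence (15) holds with $\xi_\tau$ in place of $\mu_\tau$, and the rest of A.4 is unchanged. ∎
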